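# A SHORT PROOF OF THE BLONDEL–NESTEROV BOUNDS FOR THE JOINT SPECTRAL RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondel and Nesterov proved that the joint spectral radius of $m$ real matrices of dimension $n$ can be approximated, with relative quality $m^{-1/(2l)}$, from the spectral radius of one matrix of dimension $n^l(n^l+1)/2$. For matrices with non-negative entries they obtained quality $m^{-1/l}$ in dimension $n^l$. We derive both results, with the same auxiliary matrices and the same constants, from one chain of inequalities between matrix entries. The proof uses no invariant cone, no duality and no information about the spectrum of a Kronecker product. Its only prerequisites are the equivalence of norms and Gelfand's formula. The same argument covers recursive liftings and, after a choice of two bases, matrices with a common invariant proper cone.

## 1. Introduction

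Consider a discrete-time system

$$x_{k+1}\in\{A_1x_k,\dots,A_mx_k\},\qquad x_0\in R^n. \tag{1.1}$$

The fastest exponential rate at which its trajectories can grow is the *joint spectral radius* $\rho(A_1,\dots,A_m)$ of Rota and Strang [9]. Computing this number is NP-hard [10], so one looks for estimates that come with a guarantee. An estimate $\xi$ has *relative quality* $\mu$ if the joint spectral radius lies in $[\mu\xi,\xi]$.

The main theorem of Blondel and Nesterov [1] provides estimates of any quality less than one. Let $A^{\otimes l}$ be the $l$th Kronecker power of $A$, and let $B$ be the operator

$$B(X)=\sum_{i=1}^m A_i^{\otimes l}\,X\,(A_i^{\otimes l})^T \tag{1.2}$$

on symmetric $n^l\times n^l$ matrices. Then $\rho^{1/(2l)}(B)$ has relative quality $m^{-1/(2l)}$. If the $A_i$ have non-negative entries, then $\rho^{1/l}(\sum_i A_i^{\otimes l})$ has relative quality $m^{-1/l}$. These statements are written for $m=2$ in [1], and for all $m$ in the journal version [2].

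The proof in [1], and its shortened form in [2], rest on three theorems. The first concerns matrices with an invariant cone, and the other two compute the joint spectral radius after a semidefinite lifting and after a Kronecker lifting. Parrilo and Jadbabaie [6] and Pascoe [7] later proved variants of the bounds by other means. The bounds are also close to a formula of Protasov [8] and Zhou [12] for the so-called $p$-radius, which is obtained in physics by the replica method [11]; see [5, Section 3.1] for this formula.

We show that all three theorems can be skipped. As in [2], we expand $B^k$ as a sum over products of length $k$. We then read off *one entry* of this sum. That entry is a sum of non-negative numbers, one of which is a power of the largest entry of all the products. Behind this lies the classical fact that the entrywise power of a matrix is a submatrix of its Kronecker power [4, Section 5.1]. The semidefinite lifting has the same property, and nothing about positive semidefinite matrices is needed.

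**Contents.** Section 2 contains the basic inequality. In Section 3 we apply it to the two liftings of [1], which completes the proof of the main theorem. Section 4 treats further liftings and general cones. In Section 5 we compare the argument with the earlier ones.

**Notation.** All matrices are real. The entry of $A$ in position $(r,s)$ is $[A]_{rs}$, and

$$|A|=\max_{r,s}\,\bigl|[A]_{rs}\bigr|.$$

For $\sigma\in\{1,\dots,m\}^k$ we put $A_\sigma=A_{\sigma_1}\cdots A_{\sigma_k}$. Sums and maxima over $\sigma$ run over these $m^k$ sequences.

## 2. Definitions and main inequality

The joint spectral radius is defined by the first formula below. The second is Gelfand's formula for the largest modulus $\rho(B)$ of an eigenvalue of a square matrix $B$ [3, Corollary 5.6.14]:

$$\rho(A_1,\dots,A_m)=\limsup_{k\to\infty}\,\max_\sigma|A_\sigma|^{1/k},\qquad \rho(B)=\lim_{k\to\infty}|B^k|^{1/k}. \tag{2.1}$$

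Both are usually written with an operator norm. Since norms in finite dimension are equivalent, using $|\cdot|$ changes neither value.

Let $p\ge1$ be an integer. We call a map $L:R^{n\times n}\to R^{N\times N}$ a *lifting of degree $p$* if it has three properties:

- **(a)** $L(AC)=L(A)L(C)$ for all $A$ and $C$.
- **(b)** There is a constant $c>0$ with $|L(A)|\le c\,|A|^p$ for all $A$.
- **(c)** For each position $(r,s)$ there is a position $(r',s')$ with $[L(A)]_{r's'}=[A]_{rs}^p$ for all $A$.

**Theorem 1.** *Let $L$ be a lifting of degree $p$ and let $B=\sum_{i=1}^mL(A_i)$. If $p$ is even, or if the matrices $A_i$ have non-negative entries, then*

$$\rho^p(A_1,\dots,A_m)\le\rho(B)\le m\,\rho^p(A_1,\dots,A_m). \tag{2.2}$$

*Proof.* By (a), $B^k=\sum_\sigma L(A_\sigma)$. Put $a_k=\max_\sigma|A_\sigma|$, and let $(r,s)$ be a position in which some $A_\sigma$ has the entry $\pm a_k$. Under either hypothesis, all the numbers $[A_\sigma]_{rs}^p$ are non-negative. Hence, by (c) and (b),

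$$a_k^p\;\le\;\sum_\sigma[A_\sigma]_{rs}^p\;=\;[B^k]_{r's'}\;\le\;|B^k|\;\le\;c\,m^k a_k^p. \tag{2.3}$$

Take $k$th roots and apply (2.1). □

## 3. Kronecker and semidefinite liftings

For the liftings of [1], properties (a)–(c) can be read from the definitions.

**1. Kronecker lifting.** The rows and columns of $A^{\otimes l}$ are indexed by $l$-tuples. The entry in row $(r_1,\dots,r_l)$ and column $(s_1,\dots,s_l)$ is

$$[A]_{r_1s_1}\cdots[A]_{r_ls_l}.$$

Multiplying out $\prod_j\sum_t[A]_{r_jt}[C]_{ts_j}$ gives (a). Property (b) holds with $c=1$, and (c) holds with $r'=(r,\dots,r)$ and $s'=(s,\dots,s)$. So $A\mapsto A^{\otimes l}$ is a lifting of degree $l$.

**2. Semidefinite lifting.** Let $M_A$ be the matrix of the operator $X\mapsto AXA^T$ on symmetric matrices, in the coordinates $[X]_{su}$, $s\le u$. Property (a) is the identity $(AC)X(AC)^T=A(CXC^T)A^T$. In the sum

$$[AXA^T]_{rt}=\sum_{s,u}[A]_{rs}[A]_{tu}[X]_{su}$$

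each coordinate of $X$ occurs at most twice, which gives (b) with $c=2$. The coefficient of $[X]_{ss}$ in $[AXA^T]_{rr}$ is $[A]_{rs}^2$, which gives (c). So $A\mapsto M_A$ is a lifting of degree $2$.

**3. Composition.** A lifting $L$ of degree $p$, followed by a lifting $L'$ of degree $q$, is a lifting of degree $pq$. Indeed, (a) and (c) can be applied twice, and $|L'(L(A))|\le c'c^q|A|^{pq}$.

This gives the theorem of Blondel and Nesterov, that is, inequalities (6.3) and (6.1) of [1], for any number of matrices.

**Theorem 2.** *Let $A_1,\dots,A_m\in R^{n\times n}$ and $l\ge1$. The operator $B$ in (1.2), which acts on a space of dimension $n^l(n^l+1)/2$, satisfies*

$$m^{-1/(2l)}\rho^{1/(2l)}(B)\le\rho(A_1,\dots,A_m)\le\rho^{1/(2l)}(B). \tag{3.1}$$

*If the matrices $A_i$ have non-negative entries, then also*

$$m^{-1/l}\rho^{1/l}\Bigl(\sum_{i=1}^mA_i^{\otimes l}\Bigr)\le\rho(A_1,\dots,A_m)\le\rho^{1/l}\Bigl(\sum_{i=1}^mA_i^{\otimes l}\Bigr). \tag{3.2}$$

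*Proof.* Apply Theorem 1 to $A\mapsto M_{A^{\otimes l}}$, which has even degree $2l$, and to $A\mapsto A^{\otimes l}$, which has degree $l$. □

Note that $m^{-1/(2l)}\ge1-\frac{\ln m}{2l}$. For $m\ge2$ and $0<\epsilon<1$, the choice $l=\lceil\frac{\ln m}{2\epsilon}\rceil$ therefore gives relative quality $1-\epsilon$ from a matrix of dimension at most $n^{2+(\ln m)/\epsilon}$. For matrices with non-negative entries, (3.2) also yields

$$\rho(A_1,\dots,A_m)=\lim_{l\to\infty}\rho^{1/l}\bigl(A_1^{\otimes l}+\dots+A_m^{\otimes l}\bigr). \tag{3.3}$$

## 4. Further liftings and invariant cones

The proof of the main theorem is complete. We now recover its known variants.

**1. Recursive semidefinite lifting.** Applying $A\mapsto M_A$ a total of $l\ge1$ times gives a lifting of degree $2^l$. By Theorem 1, the resulting estimate has quality $m^{-1/2^l}$ for arbitrary matrices, as in [1, Section 4]. Any other composition of Kronecker and semidefinite liftings of even total degree is covered in the same way.

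**2. Symmetric powers.** Let $x^{[p]}$ list the $\binom{n+p-1}{p}$ monomials of degree $p$ in the coordinates of $x\in R^n$. The identity $(Ax)^{[p]}=A^{[p]}x^{[p]}$ determines a unique matrix $A^{[p]}$, and uniqueness gives (a). A product of $p$ coordinates of $Ax$ expands into $n^p$ terms, so (b) holds with $c=n^p$. The coefficient of $x_s^p$ in $(Ax)_r^p$ is $[A]_{rs}^p$, which is (c). For even $p$ we obtain quality $m^{-1/p}$ in dimension $\binom{n+p-1}{p}$. Up to a scaling of the monomials, this is the smaller auxiliary matrix of [6].

**3. Invariant cones.** A cone $K\subseteq R^n$ is *proper* if it is closed and convex, has an interior point, and contains no line.

**Theorem 3.** *If $A_iK\subseteq K$, $i=1,\dots,m$, for a proper cone $K$, then (2.2) holds for every lifting $L$, whatever its degree $p$.*

*Proof.* The last inequality in (2.3) uses no assumption on signs, so the right inequality in (2.2) still holds.

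The cone $K$ spans $R^n$, and so does $K^*=\{u:\ u^Tv\ge0\text{ for all }v\in K\}$. Indeed, if $x$ is orthogonal to $K^*$, then $\pm x\in K$ by the separation theorem, and so $x=0$. Choose an invertible matrix $U$ with rows in $K^*$ and an invertible matrix $V$ with columns in $K$. Every $UA_\sigma V$ then has non-negative entries, and

$$L(U)B^kL(V)=\sum_\sigma L(UA_\sigma V).$$

Reading off one entry, as in (2.3), we get

$$\max_\sigma|UA_\sigma V|^p\le|L(U)B^kL(V)|\le N^2\,|L(U)|\,|L(V)|\,|B^k|.$$

Since $A\mapsto|UAV|$ is a norm, taking $k$th roots gives the left inequality in (2.2). □

With $L(A)=A$ this is Theorem 1 of [1], and with $L(A)=A^{\otimes l}$ it is Theorem 3 of [2].

## 5. Discussion

Let us list what has been removed. To reach (3.1), the proof in [2] takes the following steps:

- It bounds the spectral radius of a convex combination (Lemma 1).
- It builds a monotone norm from a proper cone and its dual (Lemma 2 and Theorem 1), and applies it to the semidefinite cone.
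- It finds the spectral norm of $A^{\otimes l}$ from the eigenvalues of Kronecker powers (Lemma 3 and Theorem 2).
- It shows that the norm of $X\mapsto AXA^T$ is attained at a symmetric matrix (Theorem 4).

Of these, only the triangle inequality behind the first step survives, as the last inequality in (2.3). The joint spectral radius of the lifted matrices is never used. Theorem 3 likewise avoids the proof that a tensor product of proper cones is proper [2, Lemma 4].

The later proofs also pass through the joint spectral radius of the lifted matrices. In addition, [6] constructs a Lyapunov polynomial by an iteration in the cone of sums of squares. The proof in [7], which allows complex matrices, first establishes a Gelfand-type formula involving linear combinations of products.

The closest idea is the one behind the formula

$$\rho\Bigl(\sum_{i=1}^mA_i^{\otimes p}\Bigr)=\lim_{k\to\infty}\Bigl(\sum_\sigma\|A_\sigma\|^p\Bigr)^{1/k},$$

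valid for even $p$ or for matrices with non-negative entries. In the account [11], an even power of a Euclidean norm is recovered from a Kronecker power by contraction. We cite [8, 12] for this formula without having compared their proofs in detail, and we claim no priority for the case $L(A)=A^{\otimes p}$ of our argument. To get (3.1) from the formula, one must still compare the sum with its largest term and pass to the operator on symmetric matrices. Using one entry instead of a contraction does both within (2.3), and the same line serves for odd powers and for recursive liftings.

We end with two comments on the statements. First, the constants in Theorem 2 cannot be improved. The lower bounds are attained when all $A_i=I$, and the upper bounds when $A_1=I$ and the other matrices vanish. For odd $l$, the pair $I,-I$ shows that (3.2) fails for general matrices.

Second, the abstract of [1] prints (3.3) with a norm in place of the spectral radius on the right. This is a slip, corrected in [2]. For $A_1=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $A_2=0$, the joint spectral radius is $0$, whereas $A_1^{\otimes l}+A_2^{\otimes l}$ has spectral norm $1$ for every $l$.
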